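# Minimax Linear Regression with Few Distinct Design Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We study subsampled linear regression in $p$ variables when measurements may be repeated, but only $s$ distinct rows of the design matrix may be used. For $n$ Gaussian rows with arbitrary covariance, $2p\le n=O(p)$ and $p$ large, we determine the minimax risk up to constant factors for every $s\ge p$. It is an explicit function of the spectrum and of $p/(s-p+\sqrt p)$. Under polynomial spectral decay, the best $p$ rows lose a factor $\Theta(\sqrt p)$ against the A-optimal design, whereas the known guarantee is $p$. Under exponential decay they lose only a constant factor. We also determine the order of the worst-case excess risk over all design matrices for every $s\ge p+\sqrt p$.

## 1. Introduction

Let responses follow the model

$$y=X\beta+\varepsilon, \tag{1}$$

where $X\in\mathbb R^{n\times p}$ has full column rank and the noise is i.i.d. $\mathcal N(0,\sigma^2)$. Wang & Singh (2016) ask how well $\beta$ can be estimated from $k$ measurements, when a row may be measured repeatedly with fresh noise. For large $k$ their answer is $\sigma^2f_{\rm opt}/k$, where $f_{\rm opt}$ is the value of the A-optimal convex relaxation.

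Their model charges as much for a repeat as for a new row. Often it is the new row that is expensive, as when a sensor must be installed or a specimen prepared. We therefore ask how much is lost if only $s$ distinct rows may be used. We answer this for the random matrices in their simulations, which have Gaussian rows with a decaying spectrum, and then turn to the worst case.

The closest earlier result is due to Nikolov et al. (2022), following Avron & Boutsidis (2013) and Allen-Zhu et al. (2021). It bounds the loss by a factor $s/(s-p+1)$, which is tight for a budget of $s$ *measurements*. Their tight example has an optimal design on only $p$ rows, so it gives no lower bound for our question. For a single linear functional, $p$ rows always suffice (Elfving, 1952). Our problem is also equivalent to finding a sparse generalized inverse of small $2,1$-norm, for which Fampa & Lee (2026) give local-search guarantees.

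Our main result shows that on Gaussian data the loss stops growing once $s-p$ falls below $\sqrt p$, and gives its dependence on the whole spectrum. The main idea is to plant a good subset in a Gaussian matrix, and then transport the matrix back to the Gaussian law one column at a time. This proves that good subsets exist. It does not give an efficient way to find them.

## 2. A minimax framework with two budgets

**Definition 2.1** (Subsampling with few distinct rows). *Let $p\le s\le n$ and $k\ge s$. An algorithm in $\mathcal A(k,s)$ sees $X$ and selects, possibly at random, $k$ row indices of which at most $s$ are distinct. It receives an independent noisy response for each selection and returns an estimate $\hat\beta$.*

The minimax risk and its relaxation are

$$R(k,s)=\inf_{A\in\mathcal A(k,s)}\sup_\beta\mathbb E\|\hat\beta-\beta\|_2^2,\qquad f_s=\min_{|\operatorname{supp}\pi|\le s}\operatorname{tr}\big((X^\top\operatorname{diag}(\pi)X)^{-1}\big),$$

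where $\pi$ ranges over probability vectors. Thus $f_{\rm opt}=f_n$, and $R(k,k)$ is the risk studied by Wang & Singh. We have

$$\frac{\sigma^2f_s}{k}\le R(k,s)\le\frac{\sigma^2f_s}{k-p+1}. \tag{2}$$

For the left inequality, let $\tilde X$ be the selected matrix. The Bayes risk under the prior $\mathcal N(0,\tau^2I)$ is $\mathbb E\operatorname{tr}(\sigma^{-2}\tilde X^\top\tilde X+\tau^{-2}I)^{-1}$, and we let $\tau\to\infty$. For the right inequality, the integrality gap of A-optimal design with repetitions is $k/(k-p+1)$ (Nikolov et al., 2022). Apply this to the best $s$ rows.

## 3. The cost of few distinct rows

Throughout, $c$ and $C$ denote positive absolute constants.

**Gaussian designs** Let the rows of $X$ be i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Let $\gamma_1\ge\dots\ge\gamma_p$ be the eigenvalues of $\Gamma=\Sigma^{-1}$, and put

$$H_q=\Big(\sum_{a\le q}\sqrt{\gamma_a}\Big)^2+q\sum_{a>q}\gamma_a .$$

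This quantity is nondecreasing in $q$, from $H_1=\operatorname{tr}\Gamma$ to $H_p=(\operatorname{tr}\Gamma^{1/2})^2$.

**Theorem 3.1.** *For each $\delta\in(0,1)$ there are $C_\delta$ and $p_\delta$ with the following property. Let $p\ge p_\delta$, $n\ge2p$ and $p\le s\le n$, and set*

$$q=\Big\lceil\frac{p}{s-p+\sqrt p}\Big\rceil .$$

*For every $\Sigma$, with probability at least $1-\delta$, all $k\ge s$ satisfy*

$$\frac{c\,H_q}{\log^2(en/p)}\le f_s\le\frac{k}{\sigma^2}R(k,s)\le C_\delta H_q .$$

The two sides match when $n=O(p)$. Taking $s=k$ gives the order of the original minimax risk on these matrices, all the way down to $k=p$.

Above the scale $\sqrt p$, we also obtain the exact constant.

**Theorem 3.2.** *Let $p\to\infty$ with $s\le n=O(p)$. Suppose that $(s-p)/\sqrt p\to\infty$ and $\operatorname{tr}\Gamma/(\gamma_1\sqrt p)\to\infty$. Then*

$$f_s=(1+o_{\mathbb P}(1))\,\frac{s}{s-p}\operatorname{tr}\Gamma ,$$

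*and equal weights on the first $s$ rows attain this value.*

In this regime, neither choosing the rows nor repeating them unequally helps to first order.

**Arbitrary designs** Put $N=p(p+1)/2$. Some optimal design has at most $N$ support points. Let $\rho(p,s)$ be the supremum of $f_s/f_{\rm opt}$ over all $n$ and $X$.

**Theorem 3.3.** *Let $2\le p\le s\le N$.*

*(a) We have*
$$\rho(p,s)-1\le\frac{p-1}{s-p+1}\Big(1-\frac sN\Big).$$

*(b) If $s\ge p+\sqrt p$, the reverse inequality holds up to an absolute constant factor.*

*(c) If $p\to\infty$, $s=O(p)$ and $(s-p)/\sqrt p\to\infty$, then $\rho(p,s)=(1+o(1))\,s/(s-p)$.*

The bound in (a) is achieved by alternately deleting a row and re-solving the convex program on the remaining rows.

For $s<p+\sqrt p$ we obtain only $c\sqrt p\le\rho(p,s)\le s/(s-p+1)$. The worst case in this window remains open. It resembles the problem of Goreinov et al. (1997) on well-invertible square submatrices.

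## 4. Spectral decay regimes

Let $2p\le n=O(p)$. By Theorem 3.1, the loss $f_s/f_{\rm opt}$ has order $H_q/\operatorname{tr}\Gamma$ in probability. The table evaluates this for three families of spectra $\lambda_1\ge\dots\ge\lambda_p$ of $\Sigma$, with $\alpha$ fixed.

| Spectrum | Loss with $s$ rows | Loss with $p$ rows |
|---|---|---|
| $\lambda_a\propto a^{-\alpha}$, $\alpha\ge0$ | $q$ | $\sqrt p$ |
| $\lambda_a\propto e^{-a/m}$, $1\le m\le p$ | $\min(m,q)$ | $\min(m,\sqrt p)$ |
| $\lambda_{p+1-a}\propto a^{\alpha}$, $1<\alpha<2$ | $q^{2-\alpha}$ | $p^{1-\alpha/2}$ |

Wang & Singh report that optimal subsampling gains more over its competitors under exponential decay. In our regime, that decay also allows the optimal design to be compressed to $p$ rows at constant cost. For every spectrum, the first $\sqrt p$ additional rows improve the risk by at most a constant factor.

## Appendix A. Preliminaries

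We use four known facts.

**(F1)** If $g$ is standard Gaussian and $\phi$ is $\lambda$-Lipschitz, then $\mathbb Ee^{\phi(g)-\mathbb E\phi(g)}\le e^{\lambda^2/2}$. An $a\times b$ standard Gaussian matrix $A$ with $a\ge b$ has $\mathbb E\sigma_{\max}\le\sqrt a+\sqrt b$ and $\mathbb E\sigma_{\min}\ge\sqrt a-\sqrt b$ (Davidson & Szarek, 2001). If $a>b+1$, then $\mathbb E(A^\top A)^{-1}=I/(a-b-1)$.

**(F2)** Let $U$ be a uniform $s\times q$ matrix with orthonormal columns, $q<s$. If $\phi$ is 1-Lipschitz in Frobenius norm, then $\mathbb P(\phi(U)>\mathbb E\phi(U)+u)\le2e^{-csu^2}$ (Vershynin, 2018, Ch. 5).

**(F3)** Let $d<n$. With probability at least $1-2e^{-cd}$, every $y$ in the kernel of a $d\times n$ standard Gaussian matrix satisfies $\|y\|_2\le C\sqrt{\log(en/d)/d}\,\|y\|_1$. This is the Kashin–Garnaev–Gluskin theorem (Garnaev & Gluskin, 1984).

**(F4)** Every probability measure $\mu$ on $\mathbb R^n$ satisfies $W_2^2(\mu,\mathcal N(0,I))\le2\,\mathrm{KL}(\mu\,\|\,\mathcal N(0,I))$ (Talagrand, 1996).

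By rotation, take $\Gamma=\operatorname{diag}(\gamma_a)$ and $X=G\Sigma^{1/2}$ with $G$ standard Gaussian. Write

$$j=s-p,\qquad t=j+\sqrt p,\qquad M_\pi=G^\top\operatorname{diag}(\pi)G.$$

For diagonal $\Theta\succeq0$, let $F(\Theta)$ be the infimum of $\operatorname{tr}(\Theta M_\pi^{-1})$ over nonsingular designs on at most $s$ rows. Then $f_s=F(\Gamma)$, and $F$ is monotone, homogeneous and concave.

**Averaging** Suppose $\|\Theta\|\le\operatorname{tr}\Theta/q$. The diagonal of $q\Theta/\operatorname{tr}\Theta$ lies in $\{x\in[0,1]^p:\sum x_a=q\}$, whose vertices are 0–1 vectors. So this matrix is a convex combination of at most $p$ coordinate projections $I_J$ with $|J|=q$. Taking the minimum over these sets,

$$F(\Theta)\ge\frac{\operatorname{tr}\Theta}{q}\min_JF(I_J). \tag{3}$$

**Residuals** Fix $J$ with $|J|=q$. Let $Z$ consist of the columns of $G$ in $J$, and $T$ of the others. For $|S|=s$ put

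$$\mathcal N_S=\{y\in\mathbb R^n:\operatorname{supp}y\subseteq S,\ T^\top y=0\}.$$

This space has dimension $j+q$. Let $W_S$ be obtained by projecting each column of $Z$ onto $\mathcal N_S$. Its singular values are distributed as those of a $(j+q)\times q$ standard Gaussian matrix.

Let $\Theta$ be supported on $J$, and let $\pi$ be supported in $S$. Let $Y$ consist of the columns in $J$ of $\operatorname{diag}(\pi)GM_\pi^{-1}\Theta^{1/2}$. These columns lie in $\mathcal N_S$. Write $\|Y\|_{2,1}$ for the sum of the Euclidean norms of the rows. Then

$$W_S^\top Y=Z^\top Y=\Theta_J^{1/2},\qquad\|Y\|_{2,1}^2\le\operatorname{tr}(\Theta M_\pi^{-1}), \tag{4}$$

where the inequality is Cauchy–Schwarz with weights $\pi$.

## Appendix B. Proof of Theorem 3.1

The middle inequality is (2).

### B.1. Lower bound

Put $L=\log(en/p)$, and first let $s\le2p$. Then $q\le p/t+1\le 2\sqrt p$, so $q(j+q)\le6p$.

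Fix $J$ of size $q$. Each $\|W_S\|_F^2$ is chi-squared with at most $6p$ degrees of freedom, and there are at most $e^{2pL}$ sets $S$. Hence $\max_S\|W_S\|_F^2\le CpL$ with probability at least $1-e^{-p}$.

Apply (F3) to $T^\top$, which has $p-q\ge p/2$ rows. For a standard Gaussian $\xi\in\mathbb R^q$ we have $\mathbb E_\xi\|Y\xi\|_2^4\le3\|Y\|_F^4$. Hölder's inequality then gives

$$\|Y\|_F\le\sqrt3\,\mathbb E_\xi\|Y\xi\|_2\le C\sqrt{L/p}\;\mathbb E_\xi\|Y\xi\|_1\le C\sqrt{L/p}\,\|Y\|_{2,1}.$$

By (4), $\operatorname{tr}\Theta^{1/2}\le\|W_S\|_F\|Y\|_F\le CL\|Y\|_{2,1}$. So with probability at least $1-Ce^{-cp}$,

$$F(\Theta)\ge c(\operatorname{tr}\Theta^{1/2})^2/L^2\quad\text{for all diagonal }\Theta\succeq0\text{ supported on }J. \tag{5}$$

Taking $J=\{1,\dots,q\}$ gives $f_s\ge c(\sum_{a\le q}\sqrt{\gamma_a})^2/L^2$.

Let $\tau=\sum_{a>q}\gamma_a$. If $\gamma_{q+1}>\tau/q$, then $(\sum_{a\le q}\sqrt{\gamma_a})^2\ge q\tau$, and we are done. Otherwise apply (3) to $\Theta=\operatorname{diag}(0,\dots,0,\gamma_{q+1},\dots,\gamma_p)$, and apply (5) to the at most $p$ sets involved. This gives $f_s\ge cq\tau/L^2$. In both cases $f_s\ge cH_q/L^2$, with probability at least $1-Cpe^{-cp}$.

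For $s\ge2p$ we have $q=1$. Theorem 3.3(a), proved independently below, gives $f_s\ge f_{\rm opt}\ge f_{2p}/2$. This completes the lower bound.

### B.2. Upper bound

We may discard rows and assume $n=2p$ and $s\le2p$, since this does not change $q$. It suffices to find $S$ of size $s$ with

$$\operatorname{tr}\big(\Gamma(G_S^\top G_S)^{-1}\big)\le C_\delta H_q/p. \tag{6}$$

Indeed, we can then measure each row of $S$ exactly $\lfloor k/s\rfloor\ge k/(4p)$ times and apply least squares.

Fix $\eta\le0.01$, small in terms of $\delta$, and take $p$ large in terms of $\eta$. If $j\ge\eta p/2$, take the first $s$ rows. The left side of (6) then has mean $H_1/(j-1)$, and Markov's inequality suffices.

Now assume $j<\eta p/2$. Put $r=\lfloor\eta p/t\rfloor$ and $\ell=j+r$. Then

$$1\le r\le q,\qquad\frac{\eta p}{2t}\le r\le\eta\sqrt p\le\eta t,\qquad\ell-1\ge\frac{\eta t}{16}. \tag{7}$$

For the last inequality, consider $j\ge\sqrt p$ and $j<\sqrt p$ separately. Define

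$$d_a=t+\eta p\,\frac{\sqrt{\gamma_a}}{\sum_{b\le r}\sqrt{\gamma_b}}\quad(a\le r),\qquad D=\operatorname{diag}(d_a).$$

The $d_a$ are nonincreasing, with $\sum d_a\le2\eta p$ and $\sum1/d_a\le\eta$.

**Step 1: planting** Draw a standard Gaussian $T\in\mathbb R^{n\times(p-r)}$ and an independent uniform $s$-subset $S$. Given these, draw a uniform orthonormal $r$-frame $V=(v_1,\dots,v_r)$ in the $\ell$-dimensional space $\mathcal N_S$. With $Z_0$ an independent standard Gaussian matrix, set

$$Z'=Z_0+VD^{1/2}=(z'_1,\dots,z'_r).$$

Planting is a familiar device in random constraint satisfaction (Achlioptas & Coja-Oghlan, 2008). The next lemma uses the second-moment identity for Gaussian mixtures (Ingster & Suslina, 2003).

**Lemma B.1.** *For each $b\le r$, the relative entropy of $(T,z'_b,\dots,z'_r)$ with respect to the standard Gaussian law is at most $\log2+\frac{50}p\sum_{a\ge b}d_a^2$.*

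*Proof.* By Jensen's inequality, the relative entropy is at most the logarithm of the second moment of the likelihood ratio. That moment equals $\mathbb Ee^\Phi$, where

$$\Phi=\sum_{a\ge b}d_a\langle v_a,\tilde v_a\rangle$$

and $(\tilde S,\tilde V)$ is a conditionally independent copy of $(S,V)$ given $T$.

Let $B=S\cap\tilde S$ and $m=|B|$. Then $\mathbb Em=s^2/(2p)\le0.52p$. By Hoeffding's inequality and (F1), the event

$$m\le3p/4,\qquad\sigma_{\min}(T_B)\ge\sqrt p/10$$

fails with probability at most $2e^{-cp}$. Since $\Phi\le2\eta p$, its failure contributes at most 1 to $\mathbb Ee^\Phi$ when $\eta$ is small.

Condition on $S,\tilde S,T_B$ in this event. Now $V$ and $\tilde V$ are independent, and $\Phi$ involves only their rows in $B$. If $m=0$, then $\Phi=0$. Otherwise, rotate the columns of $T$ so that

$$T_B=[\Lambda\ \ 0],\qquad T_{S\setminus B}=[A_1\ \ A_2].$$

Here $\Lambda$ is $m\times m$, and $A_1,A_2$ are independent standard Gaussian matrices. Let $U$ be an orthonormal basis of $\ker A_2^\top$. Then $\mathcal N_S$ is spanned by the columns of

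$$\begin{bmatrix}\Lambda^{-\top}E\\U\end{bmatrix},\qquad E=-A_1^\top U,$$

and $E$ is an $m\times\ell$ standard Gaussian matrix.

After symmetric orthonormalization, the upper block is $\Psi(\Lambda^{-\top}E)$, where $\Psi(A)=A(I+A^\top A)^{-1/2}$. Its law is invariant under right rotations. So $V_B$ has the law of its first $r$ columns.

The map $\Psi$ is odd and 1-Lipschitz in Frobenius norm. To see the latter, apply $x\mapsto x/\sqrt{1+x^2}$ to the symmetric dilation of $A$. A 1-Lipschitz scalar function is 1-Lipschitz on symmetric matrices in Frobenius norm.

Given $\tilde V$, therefore, $\Phi$ is distributed as an odd function of $E$ with squared Lipschitz constant at most $100\sum_{a\ge b}d_a^2/p$. By (F1),

$$\mathbb Ee^\Phi\le1+\exp\Big(\frac{50}p\sum_{a\ge b}d_a^2\Big).\qquad\square$$

**Step 2: transport** We use the coordinatewise coupling from Talagrand (1996), revealing the weakly planted columns first.

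For $a=r,\dots,1$, let $\mu_a$ be the conditional law of $z'_a$ given $(T,z'_{a+1},\dots,z'_r)$. It has a density. Let $z_a$ be the image of $z'_a$ under the optimal transport map from $\mu_a$ to $\mathcal N(0,I_n)$, and put $Z=(z_1,\dots,z_r)$.

Each $z_a$ is standard Gaussian and independent of $(T,z_{a+1},\dots,z_r)$. Hence $G=[Z\ \ T]$ is exactly a standard Gaussian matrix. We prove (6) for this $G$ and the planted set $S$.

Let $\kappa_a=\mathbb E\,\mathrm{KL}(\mu_a\|\mathcal N(0,I))$. By the chain rule, Lemma B.1 bounds $\sum_{a\ge b}\kappa_a$. Put $\Delta=(Z-Z')D^{-1/2}$ and $1/d_0=0$. Using (F4) and summation by parts,

$$\mathbb E\|\Delta\|_F^2\le2\sum_a\frac{\kappa_a}{d_a}=2\sum_b\Big(\frac1{d_b}-\frac1{d_{b-1}}\Big)\sum_{a\ge b}\kappa_a\le\frac{2\log2}{d_r}+\frac{100}p\sum_ad_a\le\frac2{\sqrt p}+200\eta .$$

The order of the columns matters here, because it makes the differences $1/d_b-1/d_{b-1}$ nonnegative.

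**Step 3: a left inverse supported on $S$** Let

$$K=V^\top ZD^{-1/2}=I+V^\top Z_0D^{-1/2}+V^\top\Delta .$$

The middle term has expected operator norm at most $2\sqrt{r/t}\le2\sqrt\eta$. So for small $\eta$, with probability at least $1-\delta/4$, both its norm and $\|\Delta\|_F$ are at most $1/4$. On this event $\|K^{-1}\|\le2$.

Let $P=T_S(T_S^\top T_S)^{-1}$, padded with zero rows outside $S$, and define

$$Y_1=VK^{-\top}D^{-1/2},\qquad Y_2=P-Y_1Z^\top P .$$

Then $Z^\top Y_1=I$, $T^\top Y_1=0$, $Z^\top Y_2=0$ and $T^\top Y_2=I$. So $Y=[Y_1\ \ Y_2]$ is supported on $S$ and satisfies $G^\top Y=I$. By the Gauss–Markov theorem, the left side of (6) is at most $\|Y\Gamma^{1/2}\|_F^2$.

Split $\Gamma$ into its first $r$ coordinates $\Gamma_1$ and the rest $\Gamma_2$. For the first block,

$$\|Y_1\Gamma_1^{1/2}\|_F^2\le4\sum_{a\le r}\frac{\gamma_a}{d_a}\le\frac4{\eta p}\Big(\sum_{a\le r}\sqrt{\gamma_a}\Big)^2 .$$

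For the second, $V^\top P=0$ gives $D^{-1/2}Z^\top P=D^{-1/2}Z_0^\top P+\Delta^\top P$. Therefore

$$\|Y_2\Gamma_2^{1/2}\|_F\le\tfrac32\|P\Gamma_2^{1/2}\|_F+2\|D^{-1/2}Z_0^\top P\Gamma_2^{1/2}\|_F .$$

Recall that $S$, $T$ and $Z_0$ are independent, and that $\sum1/d_a\le1$. By (F1) and (7), each norm on the right has second moment at most

$$\frac{\operatorname{tr}\Gamma_2}{\ell-1}\le\frac{32\,r\operatorname{tr}\Gamma_2}{\eta^2p}.$$

Markov's inequality now gives $\|Y\Gamma^{1/2}\|_F^2\le C_\delta H_r/p$ with total probability at least $1-\delta/2$. Since $H_r\le H_q$, this proves (6). $\square$

## Appendix C. Proof of Theorem 3.2

In this proof, choose an integer $q$ with

$$q/\sqrt p\to\infty,\qquad q=o(j),\qquad q\le\operatorname{tr}\Gamma/\gamma_1.$$

Fix a small $\epsilon>0$, put $h=\lceil\epsilon q\rceil$, and fix $J$ of size $q$. Regard $W=W_S$ as an $s\times q$ matrix and write $W=U(W^\top W)^{1/2}$. The law of $W$ is invariant under left rotations, so $U$ is uniform.

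The function $(\sum_{a\le h}\sigma_a^2)^{1/2}$ of a $(j+q)\times q$ Gaussian matrix is 1-Lipschitz. Its mean is at most $\sqrt h(\sqrt{j+q}+\sqrt q)$. By (F1), for large $p$,

$$\mathbb P\big(\sigma_h(W)>(1+\epsilon)\sqrt j\big)\le e^{-c\epsilon^2hj}.$$

For any set $B$ of $h$ rows, (F2) gives

$$\mathbb P\big(\|U_B\|_F>(1+\epsilon)\sqrt{hq/s}\big)\le2e^{-c\epsilon^2hq}.$$

There are at most $4^n$ pairs $(S,B)$, and $hq/n\to\infty$. So with probability $1-o(1/p)$, neither event occurs for any pair. In particular, fewer than $h$ rows of $U$ have norm above $(1+\epsilon)\sqrt{q/s}$.

Let $Q$ be the orthogonal projection of $\mathbb R^q$ whose kernel is spanned by the corresponding rows of $W$ and the top $h$ right singular vectors of $W$. Every row of $WQ$ has norm at most $(1+\epsilon)^2\sqrt{jq/s}$. By (4) with $\Theta=I_J$,

$$q-2h\le\operatorname{tr}Q=\langle Y,WQ\rangle\le(1+\epsilon)^2\sqrt{jq/s}\,\|Y\|_{2,1}.$$

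Thus $F(I_J)\ge(1-C\epsilon)qs/j$. By (3), $f_s\ge(1-C\epsilon)(s/j)\operatorname{tr}\Gamma$ with probability tending to one.

The value of equal weights on the first $s$ rows is at least $f_s$, and its mean is $s\operatorname{tr}\Gamma/(j-1)$. Since $\epsilon$ is arbitrary, both this value and $f_s$, divided by $(s/j)\operatorname{tr}\Gamma$, tend to 1 in probability. $\square$

## Appendix D. Proof of Theorem 3.3

**(a)** We adapt the deletion argument of de Hoog & Mattheij (2007) and Avron & Boutsidis (2013) to free weights.

Let $\pi$ be optimal on its support, with information matrix $M$ and value $f$. Stationarity gives $x_i^\top M^{-2}x_i=f$ on the support. Any linear relation $\sum a_ix_ix_i^\top=0$ on the support therefore has $\sum a_i=0$. Moving along it removes a point at no cost. Hence some optimal design has at most $N$ points.

Suppose the support has $m>p$ points. Put $u_i=1-\pi_ix_i^\top M^{-1}x_i$, so that $\sum u_i=m-p$. If $u_i>0$, the Sherman–Morrison formula shows that deleting row $i$ and renormalizing multiplies $f$ by $(1-\pi_i)(1+\pi_i/u_i)$.

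Set $\theta=\frac{p-1}{m(m-p)}$. This factor is at most $1+\theta$ exactly when $u_i\ge\phi(\pi_i)$, where

$$\phi(w)=\frac{w(1-w)}{w+\theta}=1+\theta-w-\frac{\theta(1+\theta)}{w+\theta}.$$

The function $\phi$ is concave, so $\sum\phi(\pi_i)\le m\phi(1/m)=m-p$. Some row therefore has $u_i\ge\phi(\pi_i)>0$. It follows that

$$f_{m-1}\le\frac{(m-1)(m-p+1)}{m(m-p)}\,f_m .$$

This also holds trivially if the design attaining $f_m$ has fewer than $m$ points. The product over $s<m\le N$ is $\frac{s(N-p+1)}{N(s-p+1)}$, which gives (a).

**(b)** Take $\Sigma=I$ and $n=2p$ in Theorem 3.1. Since $H_q=qp$, we get $\rho(p,s)\ge cq$ for large $p$. This proves (b) for large $p$ when $s\le(1+c_0)p$, with $c_0$ a small absolute constant. It also gives the bound $c\sqrt p$ for $s<p+\sqrt p$.

In the remaining cases $s/(s-p+1)$ is bounded, so it suffices to prove

$$\rho(p,s)-1\ge c\,\frac ps\Big(1-\frac sN\Big). \tag{8}$$

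We use complete graphs, as Nikolov et al. (2022) do for E-optimality. Take the $N_d=d(d+1)/2$ rows $e_a-e_b$, $a<b$, in the $d$-dimensional space $\mathbf 1^\perp\subset\mathbb R^{d+1}$.

For any design, the eigenvalues $\mu_a$ of $\frac d2M$ on this space have mean 1. For the uniform design they all equal 1, so that design is optimal. The relative excess of any other design is

$$\frac1d\sum_a\frac{(\mu_a-1)^2}{\mu_a}.$$

Suppose the design uses $s'$ rows. Each unused row gives two entries equal to $1/(d+1)$ in $\frac d2M-(I-\frac{\mathbf 1\mathbf 1^\top}{d+1})$. If every $\mu_a\le2$, the sum above is therefore at least $(N_d-s')/(d+1)^2$. If some $\mu_a>2$, the sum is at least $1/2$, which is larger. So the excess is at least

$$\frac{1-s'/N_d}{2(d+1)}.$$

Taking $d=p$ proves (8) for $s\ge p^2/8$.

For smaller $s$, put $d=\lceil8s/p\rceil\le p$ and take an orthogonal sum of $\lfloor p/d\rfloor$ copies. Give each leftover coordinate its own row, so long that its contribution is negligible. Optimizing the total weight of each block shows that square roots of design values add over the blocks.

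A design on $s$ rows uses on average at most $2sd/p\le N_d/2$ rows per block. Since $\sqrt{1+x}\ge1+x/3$ on $[0,1]$, its excess is at least $c/d\ge c'p/s$. This proves (8).

**(c)** Apply Theorem 3.2 with $\Sigma=I$ and $n=bp\ge s$, for a fixed integer $b\ge2$, to both $f_s$ and $f_n$. This gives

$$\rho(p,s)\ge(1-o(1))\Big(1-\frac1b\Big)\frac s{s-p}.$$

Since $b$ can be arbitrarily large, this matches the upper bound in (a). $\square$
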